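\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\bigOp}{\mathcal O_p}
\newcommand{\A}{\mathsf A}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\st}{\mathord{*}}
\newcommand{\gap}{\mathord{*}^m}
\newcommand{\dt}{\,\cdot\,}
\newcommand{\ew}{\varnothing}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{innernamedtheorem}{Theorem}
\newenvironment{namedtheorem}[2][]
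  {\renewcommand\theinnernamedtheorem{#2}\begin{innernamedtheorem}[#1]}
  {\end{innernamedtheorem}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Efficiency Theory for U-Statistics under $m$-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how precisely the parameter of an order-$k$ $U$-statistic can be estimated when the data are known only to be stationary and $m$-dependent. At every such law, and for every square-integrable kernel, the local asymptotic minimax variance is a residual long-run variance. It is what remains of the first-order projection after regression on all products of a centred function of the past and a centred function of the future, separated by $m$ dates. The $U$-statistic, and even the sample mean, misses this bound on a dense set of laws, and the loss can be arbitrarily large. For the Gini mean difference, Kendall's tau, and Spearman's rho of overlapping twelve-period Gaussian returns, the asymptotic variance exceeds eight times the bound. A ridge-corrected $U$-statistic attains the bound at every law and comes with a consistent variance estimator. The lower bound rests on a deformation theorem, which turns solutions of the linearised independence restrictions into stationary, exactly $m$-dependent parametric submodels.
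\end{abstract}

\section{Introduction}\label{sec:intro}

$U$-statistics owe much of their standing to an optimality property. With i.i.d.\ data from an unrestricted distribution, they have the smallest variance among unbiased estimators and attain the non-parametric information bound, e.g., \citet{halmos}, \citet{koshevnik}. The same statistics are routinely computed from data with a known range of dependence. Overlapping multi-period returns, as in \citet{hansenhodrick}, are the leading example: they are $m$-dependent when one-period returns are independent. The limit theory for such data runs from \citet{hoeffdingrobbins} and \citet{sen} to \citet{janson23} and \citet{tsyawo}, who allows heterogeneous sequences and unbounded kernels of any order. That theory gives the sampling variability of the $U$-statistic. It leaves open whether the $U$-statistic remains the right estimator.

In general it does not, and this paper finds the best attainable precision. Under $m$-dependence, a centred function of the observations before a gap of $m$ dates, multiplied by a centred function of those after it, has mean zero. Such a \emph{gap product} may still be correlated with the observations inside the gap, and it then serves as a control variate. The main theorem shows that these control variates exhaust the information in $m$-dependence. The difficult half is the lower bound. It needs alternatives that are stationary and exactly $m$-dependent, so that infinitely many quadratic restrictions hold at once. Exponential tilting generally violates the restrictions, and cutting the sample into independent blocks violates stationarity. The device used here lets the process replace its own history by a fictitious one at marked dates, with signed weights that cancel whenever a marked observation is integrated out.

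Existing efficiency results for time series concern different models. Empirical averages are efficient for unrestricted Markov chains \citep{penev,greenwood}; see \citet{bickelkwon} for the general programme. Within Gaussian moving-average models, sample autocovariances are typically inefficient \citep{porat}. \citet{schick} improve on empirical averages in linear processes by forming $U$-statistics of estimated innovations. These two are the closest antecedents of the gains found below, and both impose a structural model. \citet{hho} give bounds within the class of GMM estimators under multi-period conditional moment restrictions. A recent preprint \citep{gmm26} obtains convolution and minimax bounds for stationary moment restriction models, and points out that a block experiment does not by itself give a bound in a stationary model. The use of moment restrictions as control variates follows \citet{brownnewey}, who treat i.i.d.\ data.

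The class of stationary $m$-dependent laws is itself poorly understood, e.g., \citet[Sect.~9.8]{chandgotia}. It contains laws that are not finite-window functions of any i.i.d.\ sequence \citep{burton,holroyd}, so submodels cannot always be produced by perturbing such a function. The construction below is algebraic. Its calculus of words is in the tradition of \citet{aaronson}, and the replacement of histories can be read as a finite-rank perturbation of an operator representation of the kind studied by \citet{devalk}. The additional work lies in keeping all probabilities positive and in showing that these perturbations approximate every required direction.

There are three main contributions. The first is the exact local asymptotic minimax risk at every stationary $m$-dependent law on a standard Borel space, with no density, smoothness, or innovation structure assumed. The second is a single feasible estimator that attains it everywhere. The third is a necessary and sufficient condition for the $U$-statistic to be efficient. The condition fails on a dense set of laws, but it always holds when the assumed range of dependence is at least twice the true range.

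Section~\ref{sec:one} presents the argument for the sample mean, and Section~\ref{sec:k} passes to order $k$. Section~\ref{sec:feasible} constructs the efficient estimator. Section~\ref{sec:overlap} evaluates the bound for overlapping returns, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\paragraph{Notation:} Observations $W_t$, $t\in\mathbb Z$, take values in a standard Borel space $\mathsf S$. The shift is $T$, $\V[\cdot]$ is variance, and $F_P$ is the marginal distribution under a stationary law $P$. A function of the sequence is \emph{local} if it is square integrable and involves finitely many coordinates. For vectors and matrices, $|\cdot|$ is the Euclidean norm; for words it is the length. The integers $m\geq1$ and $k\geq1$ are fixed, and $C$ is a generic constant.

\section{Order-1 Theory}\label{sec:one}

This section treats the mean $\theta(P):=\int\varphi\,dF_P$ of a function $\varphi\in L_2(F_P)$. Write $f_P:=\varphi-\theta(P)$, and identify $f_P$ with the local function $f_P(W_0)$.

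\subsection{Exact \texorpdfstring{$m$}{m}-dependence and gap products}

\begin{assumption}[Sampling]\label{ass:sampling}
The sample is $W_1,\ldots,W_n$. The law $P$ of $\{W_t\}$ belongs to the set $\mathcal P_m$ of strictly stationary laws under which $(W_t)_{t\leq0}$ and $(W_t)_{t>m}$ are independent.
\end{assumption}

For local $h$ and $h'$, define the long-run covariance $\langle h,h'\rangle_P:=\sum_{t\in\mathbb Z}\operatorname{Cov}(h,h'\circ T^t)$. It is a semi-inner product, because $\|h\|_P^2:=\langle h,h\rangle_P$ is the limit of $n^{-1}\V[\sum_{t=1}^nh\circ T^t]$. Let $\mathcal H_P$ be the associated Hilbert space. In it, constants vanish and $h\circ T=h$.

If $h$ involves $L$ consecutive coordinates, its shifts along a residue class modulo $L+m$ are independent. These classes are the columns of \citet{tsyawo}, and Minkowski's inequality across columns gives
\begin{equation}\label{eq:column}
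\frac1n\V\Big[\sum_{t=1}^nh\circ T^t\Big]\leq(L+m)\V[h],\qquad \|h\|_P^2\leq(L+m)\V[h].
\end{equation}

\begin{definition}[Gap products]
A gap product is a function $\xi^-\xi^+$, where $\xi^-$ and $\xi^+$ are bounded, local, and centred under $P$, $\xi^-$ involves only $(W_t)_{t\leq0}$, and $\xi^+$ involves only $(W_t)_{t>m}$. Their closed linear span in $\mathcal H_P$ is $\mathcal C_m(P)$.
\end{definition}

\noindent The asymptotic variance of the sample mean and the proposed bound are, respectively,
\begin{equation}\label{eq:bound}
\sigma^2(P):=\|f_P\|_P^2\qquad\text{and}\qquad V_m(P):=\min_{h\in\mathcal C_m(P)}\|f_P-h\|_P^2 .
\end{equation}

\begin{example}[Compound returns]\label{ex:compound}
Let $W_t=(1+r_{t-1})(1+r_t)-1$, where the $r_t$ are i.i.d.\ on $[-1/2,1/2]$ with mean zero and variance $\omega^2>0$. Take $m=1$ and $\varphi(w)=w$. Then $\sigma^2(P)=4\omega^2+\omega^4$. The gap product $W_0W_2$ satisfies $\langle f_P,W_0W_2\rangle_P=\E[W_0W_1W_2]=\omega^4$, so the lag-two sample autocovariance improves on the sample mean. Proposition~\ref{prop:overlap}, applied to $\log(1+W_t)$, gives $V_1(P)=4\omega^2$.
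\end{example}

\subsection{The local minimax bound}

Fix finite measurable partitions $\Delta_1,\Delta_2,\ldots$ of $\mathsf S$, each refining its predecessor, which together generate the $\sigma$-field. The \emph{$\Delta_j$-label} of an observation is the cell that contains it. Let $\mathcal B_j(P)$ consist of the laws $Q\in\mathcal P_m$ such that
\begin{enumerate}[(i),itemsep=0pt]
\item $|F_Q(B)-F_P(B)|\leq F_P(B)/j$ for every measurable $B$;
\item the distributions of the $\Delta_j$-labels of $(W_1,\ldots,W_j)$ under $Q$ and $P$ are within $1/j$ in $\ell_1$.
\end{enumerate}
These neighbourhoods decrease to $\{P\}$. Write $Q_n\to P$ if $Q_n$ eventually lies in each of them. A \emph{loss function} $\ell$ is non-negative, bounded, continuous, even, and non-decreasing on $[0,\infty)$. The local risk of an estimator $\tilde\theta_n$ is
\[
\mathcal R_{n,j}(\tilde\theta_n):=\sup_{Q\in\mathcal B_j(P)}\E_Q\big[\ell\big(\sqrt n\{\tilde\theta_n-\theta(Q)\}\big)\big].
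\]

\begin{theorem}[Minimax bound for a mean]\label{thm:mean}
Suppose Assumption~\ref{ass:sampling} holds and $\varphi\in L_2(F_P)$. For every loss function,
\[
\lim_{j\to\infty}\liminf_{n\to\infty}\,\inf_{\tilde\theta_n}\mathcal R_{n,j}(\tilde\theta_n)=\int\ell\,d\mathcal N\big(0,V_m(P)\big).
\]
\end{theorem}

\noindent No restriction is placed on $P$ within $\mathcal P_m$. Its finite-dimensional distributions may be singular, as they are for $W_t=(r_{t-1},r_t)$, and its long-run variance may vanish.

\subsection{Least favourable submodels}\label{sec:submodels}

The lower bound is reduced to a finite alphabet $\A$. Words are denoted by $x,y,z,u,v,w$, and $\ew$ is the empty word. A star in the argument of a function means summation over that letter, and $\gap$ stands for $m$ consecutive stars. A stationary $m$-dependent law is then the same thing as a non-negative function $p$ on words with
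\begin{equation}\label{eq:law}
p(\ew)=1,\qquad p(\st x)=p(x\st)=p(x),\qquad p(x\gap y)=p(x)p(y).
\end{equation}
Call $D$ a \emph{formal tangent} at $p$ if it solves the linearised equations
\begin{equation}\label{eq:tangent}
D(\ew)=0,\qquad D(\st x)=D(x\st)=D(x),\qquad D(x\gap y)=D(x)p(y)+p(x)D(y).
\end{equation}
For a function $G$ on words, let $I_L(G):=\sum_{|x|=L}G(x)^2/p(x)$, with $0/0:=0$. For a formal tangent, this is the Fisher information in $L$ observations. Call $G$ \emph{tempered} if $I_L(G)$ grows at most polynomially in $L$.

\begin{assumption}[Positivity and short memory]\label{ass:positive}
The law $p$ is strictly positive on words, and there are $C<\infty$ and $\rho\in(0,1)$ such that, for all words $x,y,y'$,
\[
\text{(a)}\quad C^{-1}\leq\frac{p(xy)}{p(x)p(y)}\leq C,
\qquad\qquad
\text{(b)}\quad\Big|\frac{p(xyy')}{p(yy')}-\frac{p(xy)}{p(y)}\Big|\leq C\rho^{|y|}p(x).
\]
\end{assumption}

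\noindent Assumption~\ref{ass:positive} is not imposed on the data. Every finite-valued stationary $m$-dependent law satisfies it after an arbitrarily small independent contamination; see Lemma~\ref{lem:noise}.

\begin{theorem}[Deformation of $m$-dependent laws]\label{thm:deform}
Suppose $p$ satisfies \eqref{eq:law} and Assumption~\ref{ass:positive}, and let $D$ be a tempered formal tangent at $p$. For any $\varrho\in(0,1)$ and $\delta>0$, there are stationary $m$-dependent laws $q_s$, indexed by $s$ in a neighbourhood of zero, such that
\begin{enumerate}[(a),itemsep=0pt]
\item $q_0=p$, and each $q_s(x)$ is a polynomial in $s$;
\item $|\log\{q_s(x)/p(x)\}|\leq C|s||x|$, with $C$ free of $s$ and $x$;
\item the derivative $\dot q$ at $s=0$ satisfies $\sum_{L\geq1}\varrho^LI_L(\dot q-D)\leq\delta$.
\end{enumerate}
\end{theorem}

\noindent The geometric weights in part (c) are enough for a sharp information bound. If each observation is independently replaced by noise with a small probability, runs of $m$ replacements cut the sample into i.i.d.\ cycles whose lengths have geometric tails. Part (c) then controls the information per cycle, and the i.i.d.\ theory applies.

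\section{Order-\texorpdfstring{$k$}{k} Theory}\label{sec:k}

Let $\varphi\in L_2(F_P^{k})$ now be a symmetric kernel of order $k$. Set
\[
\theta(P):=\int\varphi\,dF_P^k,\qquad f_P(w):=k\Big\{\int\varphi(w,\dt)\,dF_P^{k-1}-\theta(P)\Big\},
\]
and retain the definitions in \eqref{eq:bound}. Following \citet{tsyawo}, call a tuple of dates \emph{lag-generic} if its entries are pairwise more than $m$ apart. Let $U_n$ be the average of $\varphi$ over the lag-generic $k$-tuples in the sample. Then $\sqrt n\{U_n-\theta(P)\}$ has asymptotic variance $\sigma^2(P)$. By Theorem~$2'$(a) of that paper, the complete $U$-statistic has the same linear term when the remaining tuples also have finite second moments.

\subsection{Order-\texorpdfstring{$k$}{k} minimax bound}

\begin{namedtheorem}[Order-$k$ minimax bound]{$1'$}\label{thm:main}
Suppose Assumption~\ref{ass:sampling} holds and $\varphi\in L_2(F_P^k)$, and let $\ell$ be a loss function.
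\begin{enumerate}[(a),itemsep=0pt]
\item For every $j$ and every sequence of estimators, $\displaystyle\liminf_{n\to\infty}\mathcal R_{n,j}(\tilde\theta_n)\geq\int\ell\,d\mathcal N(0,V_m(P))$.
\item The estimator $\hat\theta_n$ of Section~\ref{sec:feasible}, which depends on neither $P$ nor $\ell$, satisfies
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\mathcal R_{n,j}(\hat\theta_n)=\int\ell\,d\mathcal N\big(0,V_m(P)\big).
\]
\end{enumerate}
\end{namedtheorem}

\noindent Theorem~\ref{thm:mean} is the case $k=1$. Because the alternatives in part (a) are stationary, the lower bound also holds when the neighbourhoods are enlarged to include heterogeneous $m$-dependent sequences.

\subsection{Convolution theorem}

The submodels behind Theorem~\ref{thm:main} pass arbitrarily close to $P$, though not necessarily through it. For discrete data subject to misclassification, they can be made to pass through the law itself. Let $P^\eta$ be obtained from $P$ by replacing each observation, independently and with probability $\eta$, by a fresh draw from $F_P$. Call a sequence $Q_n\to P$ \emph{contiguous} if the laws of $(W_1,\ldots,W_n)$ under $Q_n$ are contiguous to those under $P$. An estimator is \emph{regular} at $P$ if $\sqrt n\{\tilde\theta_n-\theta(Q_n)\}$ has one and the same limit law along all such sequences.

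\begin{theorem}[Convolution]\label{thm:convolution}
Let $\mathsf S$ be finite and $P\in\mathcal P_m$. For all but countably many $\eta\in(0,1)$, the limit law of any estimator that is regular at $P^\eta$ is the convolution of $\mathcal N(0,V_m(P^\eta))$ with a probability measure.
\end{theorem}

\noindent By Theorem~\ref{thm:feasible}(b) below, $\hat\theta_n$ is regular and its limit is the normal factor alone.

\subsection{Efficiency of the \texorpdfstring{$U$}{U}-statistic}

\begin{theorem}[When the $U$-statistic attains the bound]\label{thm:when}
Suppose Assumption~\ref{ass:sampling} holds and $\varphi\in L_2(F_P^k)$.
\begin{enumerate}[(a),itemsep=0pt]
\item $V_m(P)=\sigma^2(P)$ if and only if
\begin{equation}\label{eq:interpolation}
\E\Big[\sum_{t=1}^mf_P(W_t)\,\Big|\,(W_t)_{t\leq0},\,(W_t)_{t>m}\Big]
\end{equation}
is the sum of a function of $(W_t)_{t\leq0}$ and a function of $(W_t)_{t>m}$.
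\item If $f_P\neq0$ in $L_2(F_P)$, every $\mathcal B_j(P)$ contains a law $Q$ with $F_Q=F_P$ and $V_m(Q)<\sigma^2(Q)$.
\item If $P$ is $m_0$-dependent and $m\geq2m_0$, then $V_m(P)=\sigma^2(P)$. Whenever $m_0\leq m<2m_0$, there are an $m_0$-dependent law and a bounded order-1 kernel with $V_m=0$ and $\sigma^2=1$.
\end{enumerate}
\end{theorem}

\noindent The gain thus comes from interaction between the past and the future in interpolating a gap. For the mean of a linear moving average of order $m$ with i.i.d.\ shocks, each shock in the gap is shared with one side only, so \eqref{eq:interpolation} is additive and the sample mean is efficient. Part (b) shows that this familiar case is fragile. Part (c) shows that an improvement requires the range of dependence to be known within a factor of two.

\section{Feasible Inference}\label{sec:feasible}

The efficient estimator regresses the empirical first-order projection on a growing list of gap products, using long-run covariances.

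\subsection{The corrected \texorpdfstring{$U$}{U}-statistic}

Let $X_{t,j}$ be the vector of indicators of the possible $\Delta_j$-labels of $(W_{t-j+1},\ldots,W_t)$, and let $\mu_j$ be its mean. For $J=J_n$, stack the gap products
\[
Z_t:=\Big(j^{-1}(X_{t,j}-\mu_j)\otimes(X_{t+m+j,j}-\mu_j)\Big)_{j\leq J},\qquad t\in\mathcal I:=\{J,\ldots,n-m-J\}.
\]
Form $\hat Z_t$ by replacing $\mu_j$ with the average $\hat\mu_j$ of $X_{t,j}$ over $\mathcal I$. Let $U_{n,t}$ be the average of $\varphi$ over the lag-generic tuples whose first date is $t$, and put $\hat f_t:=k(U_{n,t}-U_n)$. With $n':=\#\mathcal I$ and $R:=2J+2m$, define
\[
\begin{pmatrix}\hat\sigma^2&\hat\gamma^\top\\ \hat\gamma&\tilde\Sigma\end{pmatrix}
:=\frac1{n'}\sum_{\substack{t,t'\in\mathcal I\\|t-t'|<R}}
\begin{pmatrix}\hat f_t\\ \hat Z_t\end{pmatrix}
\begin{pmatrix}\hat f_{t'}\\ \hat Z_{t'}\end{pmatrix}^{\!\top}.
\]
Let $\hat\Sigma$ be $\tilde\Sigma$ with its negative eigenvalues set to zero, and let $\hat\beta:=(\hat\Sigma+\lambda_n\mathrm{Id})^{-1}\hat\gamma$. The estimator and its variance estimator are
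\[
\hat\theta_n:=U_n-\frac1{n'}\sum_{t\in\mathcal I}\hat\beta^\top\hat Z_t,\qquad
\hat v_n:=\max\big\{0,\ \hat\sigma^2-2\hat\beta^\top\hat\gamma+\hat\beta^\top\hat\Sigma\hat\beta\big\}.
\]

\subsection{Limit theory and variance estimation}

\begin{assumption}[Tuning]\label{ass:tuning}
$J_n\to\infty$, $0<\lambda_n\to0$, and $J_n^4/(n\lambda_n^3)\to0$.
\end{assumption}

\noindent For instance, $J_n=\lceil\log n\rceil$ and $\lambda_n=n^{-1/4}$ qualify. The number of cells is unrestricted, because $|Z_t|\leq3$ whatever its dimension.

\begin{theorem}[Efficient estimation]\label{thm:feasible}
Suppose Assumptions~\ref{ass:sampling} and~\ref{ass:tuning} hold and $\varphi\in L_2(F_P^k)$. Let the sample be drawn from $Q_n$, where $Q_n\to P$.
\begin{enumerate}[(a),itemsep=0pt]
\item There are constants $v_n\geq0$ with $\limsup_nv_n\leq V_m(P)$ and $\hat v_n-v_n\xrightarrow{p}0$. Along any subsequence on which $v_n\to v$, $\sqrt n\{\hat\theta_n-\theta(Q_n)\}\xrightarrow{d}\mathcal N(0,v)$.
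\item If $Q_n$ is contiguous, in particular if $Q_n=P$, then $v_n\to V_m(P)$. If, in addition, $V_m(P)>0$, then $\hat v_n^{-1/2}\sqrt n\{\hat\theta_n-\theta(Q_n)\}\xrightarrow{d}\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\section{Application to Overlapping Returns}\label{sec:overlap}

Let $H:=m+1$ be the return horizon and $W_t=\varepsilon_{t-m}+\cdots+\varepsilon_t$, where the shocks $\varepsilon_t$ are i.i.d.\ integrable random vectors. The estimator $\hat\theta_n$ uses only $m$-dependence, and not this structure.

\begin{proposition}[Overlapping sums]\label{prop:overlap}
Let $\varphi\in L_2(F_P^k)$.
\begin{enumerate}[(a),itemsep=0pt]
\item $V_m(P)=H^2\,\V\big[\E[f_P(W_0)\mid\varepsilon_0]\big]$.
\item If the shocks are Gaussian and $\varphi$ is unchanged when all its arguments are reflected about $\E[W_0]$, then
\[
\sigma^2(P)\geq\frac{2H^2+1}{3H}\,V_m(P).
\]
\end{enumerate}
\end{proposition}

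\noindent The expression in part (a) is the asymptotic variance of the order-$kH$ $U$-statistic that would estimate $\theta(P)$ if the shocks were observed and known to be i.i.d. At these laws, knowing the range of dependence is asymptotically as valuable as knowing the structure and observing the shocks.

Part (b) covers the Gini mean difference, Kendall's tau, and Spearman's rho. The factor is $1.5$ at $H=2$, $3.4$ at $H=5$, and $8.03$ at $H=12$. For the sample variance it is the factor familiar from the variance-ratio test of \citet{lomackinlay}. These comparisons are asymptotic. The control variates that deliver the full gain involve long stretches of data, so the gain in moderate samples may be much smaller.

\section{Conclusion}\label{sec:conclusion}

Exact $m$-dependence is usually treated as a condition that makes a central limit theorem work. It is also information about the marginal distribution, and this paper measures that information exactly. The efficiency bound is the long-run variance of the first-order projection net of gap products, one corrected $U$-statistic attains it at every stationary $m$-dependent law, and the uncorrected statistic attains it only when interpolation across a gap is additive. The minimax theorem holds in full generality. The convolution theorem is proved only for contaminated finite-valued laws, and whether it holds at every law is left open.

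\begin{thebibliography}{99}\small
\bibitem[Aaronson et~al.(1989)]{aaronson} Aaronson, J., Gilat, D., Keane, M., and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. \emph{Annals of Probability}, 17, 128--143.
\bibitem[arXiv:2612.30007(2026)]{gmm26} arXiv:2612.30007 (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. Preprint.
\bibitem[Bickel and Kwon(2001)]{bickelkwon} Bickel, P. J., and Kwon, J. (2001). Inference for semiparametric models: Some questions and an answer. \emph{Statistica Sinica}, 11, 863--960.
\bibitem[Birkhoff(1957)]{birkhoff} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85, 219--227.
\bibitem[Brown and Newey(1998)]{brownnewey} Brown, B. W., and Newey, W. K. (1998). Efficient semiparametric estimation of expectations. \emph{Econometrica}, 66, 453--464.
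\bibitem[Burton et~al.(1993)]{burton} Burton, R. M., Goulet, M., and Meester, R. (1993). On 1-dependent processes and $k$-block factors. \emph{Annals of Probability}, 21, 2157--2168.
\bibitem[Chandgotia and Thorat(2026)]{chandgotia} Chandgotia, N., and Thorat, A. (2026). Finitely dependent processes on subshifts. arXiv:2605.02226.
\bibitem[de Valk(1993)]{devalk} de Valk, V. (1993). Hilbert space representations of $m$-dependent processes. \emph{Annals of Probability}, 21, 1550--1570.
\bibitem[Greenwood and Wefelmeyer(1995)]{greenwood} Greenwood, P. E., and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. \emph{Annals of Statistics}, 23, 132--143.
\bibitem[Halmos(1946)]{halmos} Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17, 34--43.
\bibitem[Hansen et~al.(1988)]{hho} Hansen, L. P., Heaton, J. C., and Ogaki, M. (1988). Efficiency bounds implied by multiperiod conditional moment restrictions. \emph{Journal of the American Statistical Association}, 83, 863--871.
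\bibitem[Hansen and Hodrick(1980)]{hansenhodrick} Hansen, L. P., and Hodrick, R. J. (1980). Forward exchange rates as optimal predictors of future spot rates: An econometric analysis. \emph{Journal of Political Economy}, 88, 829--853.
\bibitem[Hoeffding and Robbins(1948)]{hoeffdingrobbins} Hoeffding, W., and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Mathematical Journal}, 15, 773--780.
\bibitem[Holroyd and Liggett(2016)]{holroyd} Holroyd, A. E., and Liggett, T. M. (2016). Finitely dependent coloring. \emph{Forum of Mathematics, Pi}, 4, e9.
\bibitem[Janson(1988)]{janson88} Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Annals of Probability}, 16, 305--312.
\bibitem[Janson(2023)]{janson23} Janson, S. (2023). Asymptotic normality for $m$-dependent and constrained $U$-statistics, with applications to pattern matching in random strings and permutations. \emph{Advances in Applied Probability}, 55, 841--894.
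\bibitem[Koshevnik and Levit(1976)]{koshevnik} Koshevnik, Yu. A., and Levit, B. Ya. (1976). On a non-parametric analogue of the information matrix. \emph{Theory of Probability and Its Applications}, 21, 738--753.
\bibitem[Lo and MacKinlay(1988)]{lomackinlay} Lo, A. W., and MacKinlay, A. C. (1988). Stock market prices do not follow random walks: Evidence from a simple specification test. \emph{Review of Financial Studies}, 1, 41--66.
\bibitem[Penev(1991)]{penev} Penev, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. \emph{Journal of Statistical Planning and Inference}, 27, 105--123.
\bibitem[Porat(1987)]{porat} Porat, B. (1987). Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. \emph{Journal of Time Series Analysis}, 8, 205--220.
\bibitem[Schick and Wefelmeyer(2004)]{schick} Schick, A., and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by $U$-statistics. \emph{Annals of Statistics}, 32, 603--632.
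\bibitem[Tsyawo(2026)]{tsyawo} Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}
\Large\bf Supplementary Material
\end{center}

\noindent Each section relies only on the ones before it. Section~\ref{app:deform} proves the deformation theorem, Section~\ref{app:feasible} analyses the estimator, Section~\ref{app:bounds} derives the minimax and convolution theorems, and Section~\ref{app:comparisons} contains the comparisons with the $U$-statistic.

\section{Deformation Machinery}\label{app:deform}

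In the first four subsections, $p$ satisfies \eqref{eq:law} and Assumption~\ref{ass:positive}. The plan is to write a formal tangent as a sum over marked dates, approximate the summands by ones of a finite type, and then allow any number of marks.

\subsection{Splitting a function at a date}

\paragraph{Predictive states.} Fix $d\geq0$. Let $\HH$ be the Hilbert space of functions $\kappa$ on words with
\[
\|\kappa\|^2:=\sum_{L\geq0}(1+L)^{-d-2}I_L(\kappa)<\infty .
\]
Evaluation at a word is continuous on $\HH$. So is the map $\kappa\mapsto\kappa(a\dt)$ for a letter $a$, because $p(ay)\leq p(y)$ gives $I_L(\kappa(a\dt))\leq I_{L+1}(\kappa)$.

For $N\in\mathbb N\cup\{\infty\}$, let $\KK_N$ be the closed span of the functions $p(u\dt)$ with $|u|\leq N$. The space $\KK_\infty$ is invariant under $\kappa\mapsto\kappa(a\dt)$. By \eqref{eq:law}, its elements satisfy
\begin{equation}\label{eq:state}
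\kappa(y\st)=\kappa(y),\qquad\kappa(y\gap y')=\kappa(y)p(y').
\end{equation}
For any $\HH$-valued function $E(z;\dt)$ of the word $z$, the lower bound in Assumption~\ref{ass:positive}(a) gives
\begin{equation}\label{eq:glue}
\sum_{|z|=n,\,|y|=L}\frac{E(z;y)^2}{p(zy)}\leq C(1+L)^{d+2}\sum_{|z|=n}\frac{\|E(z;\dt)\|^2}{p(z)} .
\end{equation}

Let $\mathcal G$ be the linear space of functions $G$ with $G(z\st)=G(z)$ and $I_L(G)=\bigO((1+L)^d)$. It lies in $\HH$, contains $p$, and contains $G(x\dt)$ whenever it contains $G$. The next lemma continues $G$ beyond a given date by a predictive state, in a way that respects gaps.

\begin{lemma}[Splitting]\label{lem:split}
For each $N\in\mathbb N\cup\{\infty\}$ there are functions $\Gamma_G(z;\dt)\in\KK_{N+|z|}$, linear in $G\in\mathcal G$, such that
\begin{enumerate}[(a),itemsep=0pt]
\item $\Gamma_G(\ew;\dt)=G(\ew)p$ and $\Gamma_G(z;\ew)=G(z)$;
\item $\Gamma_G(z\st;y)=\Gamma_G(z;\st y)$;
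\item $\Gamma_G(\st z;y)=\Gamma_{G(\st\dt)}(z;y)$ and $\Gamma_G(x\gap z;y)=\Gamma_{G(x\gap\dt)}(z;y)$;
\item $\Gamma_p(z;y)=p(zy)$ if $|z|\leq N$;
\item $\sum_{|z|=n}\|\Gamma_G(z;\dt)\|^2/p(z)\leq C(1+n)^d$, where $C$ depends on $G$ but not on $n$ or $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_N$ be the orthogonal projection onto $\KK_N$, and put $\Pi\kappa:=\Pi_N\kappa+(\kappa-\Pi_N\kappa)(\ew)\,p$. The operator $\Pi$ maps into $\KK_N$, fixes $\KK_N$, preserves the value at $\ew$, and is bounded uniformly in $N$. With $c:=1/\#\A$, define $\Gamma_G(\ew;\dt):=G(\ew)p$ and, for a letter $a$,
\begin{equation}\label{eq:recursion}
\Gamma_G(za;\dt):=\Pi\big[G(za\dt)-c\,G(z\st\dt)\big]+c\,\Gamma_G(z;\st\dt).
\end{equation}

At $y=\ew$, the right-hand side equals $G(za)-cG(z)+c\Gamma_G(z;\ew)$ by \eqref{eq:state}, so (a) follows by induction. Summing \eqref{eq:recursion} over $a$ annihilates the bracket and gives (b). For $G=p$ and $|za|\leq N$, the bracket lies in $\KK_N$, and (d) follows by induction.

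In each identity of (c), the two sides obey the same recursion in $z$. They also agree at $z=\ew$, since (a), (b), and \eqref{eq:state} give $\Gamma_G(\st;\dt)=G(\ew)p$ and
\begin{equation}\label{eq:reset}
\Gamma_G(x\gap;\dt)=\Gamma_G(x;\gap\dt)=G(x)p .
\end{equation}

For (e), let $z^-$ be $z$ with its last $\min(m,|z|)$ letters deleted. Apply \eqref{eq:recursion} that many times. By \eqref{eq:reset}, or by the initial value if $|z|<m$, the final term is a multiple of $G(z^-)p$. Every other term is a uniformly bounded operator applied to $G(z^-\dt)$. Hence $\|\Gamma_G(z;\dt)\|\leq C\|G(z^-\dt)\|$, while $p(z)\geq C^{-1}p(z^-)$. Finally, the upper bound in Assumption~\ref{ass:positive}(a) gives
\[
\sum_{|z|=n}\frac{\|G(z\dt)\|^2}{p(z)}\leq C\sum_{L\geq0}(1+L)^{-d-2}I_{n+L}(G)\leq C(1+n)^d. \qedhere
\]
\end{proof}

\subsection{Triggers}

Call a function $e$ on words a \emph{trigger} if
\begin{equation}\label{eq:trigger}
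e(\ew)=0,\qquad e(z\st)=0,\qquad e(\st z)=e(z),\qquad e(x\gap z)=p(x)e(z).
\end{equation}
It is of \emph{finite type} if there are an integer $N$ and finitely many coefficients $c(v,w)$ such that $e(xw)=\sum_vc(v,w)p(xv)$ for all $x$ and all $|w|=N$.

\begin{lemma}[Finite-type approximation]\label{lem:finite}
If $e$ is a tempered trigger, there are triggers $e_N$ of finite type, $N\geq m$, that agree with $e$ on words of length at most $N$, and such that $\sup_NI_L(e_N)$ grows at most polynomially in $L$.
\end{lemma}

\begin{proof}
Choose $d$ with $I_L(e)=\bigO((1+L)^d)$. Lemma~\ref{lem:split} uses only \eqref{eq:law} and Assumption~\ref{ass:positive}(a), which are invariant under reversal of words. Its mirror image applies to $e$, because $e(\st z)=e(z)$. It yields functions $\Lambda(x;w)$, each a finite linear combination of functions $x\mapsto p(xv)$. Since $e(\dt\st)=0$ and $e(\dt\gap z)=e(z)p$, parts (a)--(d) read
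\begin{gather*}
\Lambda(\ew;w)=e(w),\qquad\Lambda(x;\st w)=\Lambda(x\st;w),\qquad\Lambda(x;w\st)=0,\\
\Lambda(x;w\gap z)=p(xw)e(z)\quad\text{for }|w|\leq N.
\end{gather*}
Set $e_N:=e$ on words of length at most $N$, and $e_N(xw):=\Lambda(x;w)$ for $|w|=N$. The two rules agree at length $N$.

The first three identities in \eqref{eq:trigger} follow from the display and from $p(\st xv)=p(xv)$. For the fourth, consider $x\gap z$ of length greater than $N$. There are three cases.
\begin{enumerate}[(i),itemsep=0pt]
\item If $z=z'w$ with $|w|=N$, the value is $\Lambda(x\gap z';w)=p(x)\Lambda(z';w)=p(x)e_N(z)$.
\item If $N-m<|z|<N$, moving stars across the semicolon gives $\Lambda(x\gap;z)=p(x)\Lambda(\ew;z)=p(x)e(z)$.
\item If $|z|\leq N-m$, the last identity of the display gives $p(x)e(z)$.
\end{enumerate}
For $L>N$, part (e) and the mirror image of \eqref{eq:glue} give $I_L(e_N)\leq C(1+L)^{2d+2}$.
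\end{proof}

\subsection{Exact submodels}

\begin{lemma}[Integration]\label{lem:integrate}
Let $\mathcal U$ be a finite set of words, and let $e_u$, $u\in\mathcal U$, be triggers of finite type. Define
\begin{equation}\label{eq:qs}
q_s(x):=p(x)+\sum_{j\geq1}s^j\sum_{\substack{x=z_1\cdots z_jy\\ z_1,\ldots,z_j\neq\ew}}\ \sum_{u_1,\ldots,u_j\in\mathcal U}
e_{u_1}(z_1)\,e_{u_2}(u_1z_2)\cdots e_{u_j}(u_{j-1}z_j)\,p(u_jy).
\end{equation}
For all sufficiently small $|s|$, $q_s$ is a stationary $m$-dependent law and $|\log\{q_s(x)/p(x)\}|\leq C|s||x|$.
\end{lemma}

\begin{proof}
\emph{Step 1 (the equations).} In a term of \eqref{eq:qs}, call the last position of each $z_i$ \emph{marked}. A marked letter occurs in one factor only, as the last letter of the argument of a trigger. Summing over it therefore annihilates the term. Consequently, when $q_s$ is evaluated at a word with stars, only terms in which all stars are unmarked survive.

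An unmarked star at either end can be dropped, by \eqref{eq:law} and \eqref{eq:trigger}. Thus $q_s(\st x)=q_s(x\st)=q_s(x)$. An unmarked gap $\gap$ lies within a single factor, and that factor splits:
\[
e_{u'}(ux'\gap y')=p(ux')\,e_{u'}(y')\qquad\text{or}\qquad p(ux'\gap y')=p(ux')\,p(y'),
\]
where $u=\ew$ if no mark precedes the gap. The surviving terms of $q_s(x\gap y)$ are therefore exactly the products of a term of $q_s(x)$ and a term of $q_s(y)$. Hence $q_s$ satisfies \eqref{eq:law} for every real $s$, and only positivity remains.

\emph{Step 2 (loss of memory).} By Assumption~\ref{ass:positive}, the ratio
\[
\frac{p(x)p(uy)}{p(xy)}=\frac{p(uy)}{p(y)}\Big/\frac{p(xy)}{p(x)p(y)}
\]
is bounded, and it changes by $\bigO(\rho^{|y|})$ when $y$ is extended to the right.

Put $\phi_u:=e_u/p$. For long words, $\phi_u(xzw)$ is a finite linear combination of ratios $p(xzv)/p(xzw)$, with $v$ and $w$ in finite sets. These ratios are bounded. They equal $p(zv)/p(zw)+\bigO(\rho^{|z|})$, because both $p(xzv)/\{p(x)p(zv)\}$ and $p(xzw)/\{p(x)p(zw)\}$ are bounded away from zero and within $C\rho^{|z|}$ of $p(xz)/\{p(x)p(z)\}$. So $\phi_u$ is bounded and $|\phi_u(xz)-\phi_u(z)|\leq C\rho^{|z|}$ for all $x$ and $z$.

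\emph{Step 3 (recursion on the last mark).} Fix letters $x_1,x_2,\ldots$, and write $x_{t:n}:=x_t\cdots x_n$. Set
\[
r_n:=\frac{q_s(x_{1:n})}{p(x_{1:n})},\qquad \lambda_{t,n}(u):=\frac{p(x_{1:t})\,p(ux_{t+1:n})}{p(x_{1:n})}.
\]
Let $p(x_{1:t})b_t(u)$ be the sum of the products $s^je_{u_1}(z_1)\cdots e_{u_j}(u_{j-1}z_j)$ with $z_1\cdots z_j=x_{1:t}$ and $u_j=u$. Then
\begin{align*}
r_n&=1+\sum_{t\leq n}\sum_ub_t(u)\lambda_{t,n}(u),\\
b_n(u)&=s\Big\{\phi_u(x_{1:n})+\sum_{t<n}\sum_{u'}b_t(u')\lambda_{t,n}(u')\phi_u(u'x_{t+1:n})\Big\}.
\end{align*}
Let $B_n:=\sum_{t\leq n}\rho^{n-t}\sum_u|b_t(u)|$. By Step 2,
\[
\lambda_{t,n}(u')\phi_u(u'x_{t+1:n})=\lambda_{t,n-1}(u')\phi_u(x_{1:n})+\bigO(\rho^{n-t}),
\]
so the braces equal $\phi_u(x_{1:n})r_{n-1}+\bigO(B_{n-1})$. For a constant $C_0$ free of $s$, $n$, and the letters, it follows that
\[
B_n\leq(\rho+C_0|s|)B_{n-1}+C_0|s||r_{n-1}|,\qquad|r_n-r_{n-1}|\leq C_0B_n .
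\]

\emph{Step 4 (induction).} Put $C_1:=2C_0/(1-\rho)$. Take $|s|$ so small that $(1+\rho)/2+C_0|s|\leq1-C_0C_1|s|$. Suppose that $r_{n-1}>0$ and $B_{n-1}\leq C_1|s|r_{n-1}$, as holds for $n=1$. Then
\[
B_n\leq C_1|s|r_{n-1}\{(1+\rho)/2+C_0|s|\}\leq C_1|s|r_{n-1}(1-C_0C_1|s|).
\]
Hence $|r_n/r_{n-1}-1|\leq C_0C_1|s|\leq1/2$. This gives $r_n>0$ and $B_n\leq C_1|s|r_n$, which closes the induction. Summing logarithms completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deform}}

\paragraph{Exact decomposition.} Choose $d$ so that $D\in\mathcal G$, and let $\Gamma:=\Gamma_D$ be given by Lemma~\ref{lem:split} with $N=\infty$. By \eqref{eq:tangent}, $D(\st\dt)=D$ and $D(x\gap\dt)=D(x)p+p(x)D$. Parts (c) and (d) of that lemma give
\[
\Gamma(\st z;y)=\Gamma(z;y),\qquad\Gamma(x\gap z;y)=D(x)p(zy)+p(x)\Gamma(z;y).
\]
Define $E(\ew;\dt):=0$ and $E(za;y):=\Gamma(za;y)-\Gamma(z;ay)$, so that $E(z;\dt)\in\KK_\infty$. As a function of $z$, $E$ satisfies \eqref{eq:trigger}. Indeed, $E(z\st;y)=0$ is part (b), and the other identities follow from the display, in which the terms containing $D(x)$ cancel. Telescoping and parts (a) and (e) give
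\begin{equation}\label{eq:telescope}
D(x)=\sum_{x=zy}E(z;y),\qquad\sum_{|z|=n}\frac{\|E(z;\dt)\|^2}{p(z)}\leq C(1+n)^d .
\end{equation}

\paragraph{Finitely many histories.} For $M<\infty$, choose a basis $\{p(u\dt):u\in\mathcal U\}$ of $\KK_M$, and write
\[
\Pi_ME(z;\dt)=\sum_{u\in\mathcal U}e_u(z)p(u\dt),\qquad D_M(x):=\sum_{x=zy}\sum_{u\in\mathcal U}e_u(z)p(uy).
\]
Each $e_u(z)$ is a fixed bounded linear functional of $E(z;\dt)$, so $e_u$ is a tempered trigger. As $M\to\infty$, $D_M\to D$ at every word. By \eqref{eq:glue}, \eqref{eq:telescope}, and Minkowski's inequality, $I_L(D_M)\leq C(1+L)^{2d+4}$ uniformly in $M$. Dominated convergence gives an $M$ with $\sum_L\varrho^LI_L(D_M-D)\leq\delta/4$.

\paragraph{Assembly.} With $M$ fixed, replace each $e_u$ by its approximation $e_{u,N}$ from Lemma~\ref{lem:finite}, and call the resulting function $D_{M,N}$. It agrees with $D_M$ on words of length at most $N$. Since $p(uy)\leq p(y)$, Assumption~\ref{ass:positive}(a) gives $I_L(D_{M,N})^{1/2}\leq C\sum_u\sum_{n\leq L}I_n(e_{u,N})^{1/2}$. This is polynomially bounded in $L$, uniformly in $N$. Hence $\sum_L\varrho^LI_L(D_{M,N}-D)\leq\delta$ for large $N$. Apply Lemma~\ref{lem:integrate} to the triggers $e_{u,N}$. The coefficient of $s$ in \eqref{eq:qs} is $D_{M,N}$, and (a)--(c) follow. \qed

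\subsection{Contamination}

Let $\pi$ be a strictly positive probability vector on $\A$, and let $\eta\in(0,1)$. Put $K(a\mid a'):=(1-\eta)\mathbf 1\{a=a'\}+\eta\pi(a)$, extend $K$ multiplicatively to words of equal length, and define
\[
(K_\eta G)(x):=\sum_{x'}K(x\mid x')G(x').
\]
Summing over a letter of $x$ places a star at the same position of $x'$. Hence $K_\eta$ maps a law $p_0$ satisfying \eqref{eq:law} to another such law, and a formal tangent $D_0$ at $p_0$ to a formal tangent at $K_\eta p_0$. By Cauchy--Schwarz, $I_L(K_\eta D_0)$ computed at $K_\eta p_0$ is at most $I_L(D_0)$ computed at $p_0$. On single letters, $K_\eta D_0=(1-\eta)D_0$.

\begin{lemma}[Contaminated laws]\label{lem:noise}
If $p_0$ is any stationary $m$-dependent law on $\A$, then $p:=K_\eta p_0$ satisfies Assumption~\ref{ass:positive}.
\end{lemma}

\begin{proof}
Let $\epsilon:=(\eta\min_a\pi(a))^m$. For each letter, $\eta\pi(a)p(x\st y)\leq p(xay)\leq p(x\st y)$. Thus $\epsilon p(x)p(y')\leq p(xy)\leq p(x)p(y')$, where $y'$ is $y$ without its first $\min(m,|y|)$ letters. Comparison with the case $x=\ew$ gives part (a) with $C=1/\epsilon$.

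Part (b) is a cone contraction in the manner of \citet{birkhoff}. Let $\kappa_u(y):=\sum_{y'}K(y\mid y')p_0(uy')$, so that $\kappa_\ew=p$. Write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is a finite non-negative combination of the $\kappa_u$. This order implies the pointwise order. It is preserved by $\kappa\mapsto\kappa(w\dt)$, since $\kappa_u(w\dt)=\sum_{w'}K(w\mid w')\kappa_{uw'}$. For $|w|=m$, one has $\epsilon\leq K(w\mid w')\leq1$ and $\sum_{w'}\kappa_{uw'}=\kappa_u(\ew)p$. Therefore
\begin{equation}\label{eq:cone}
\epsilon\kappa(\ew)p\preceq\kappa(w\dt)\preceq\kappa(\ew)p\qquad\text{whenever }\kappa\succeq0\text{ and }|w|=m.
\end{equation}

Suppose that $\kappa'\succeq0$, $\kappa'(\ew)>0$, and $\alpha\kappa'\preceq\kappa\preceq\alpha'\kappa'$. Put $r:=\kappa(\ew)/\kappa'(\ew)$. Two uses of \eqref{eq:cone} give $(\kappa-\alpha\kappa')(w\dt)\succeq\epsilon(r-\alpha)\kappa'(w\dt)$, and likewise $(\alpha'\kappa'-\kappa)(w\dt)\succeq\epsilon(\alpha'-r)\kappa'(w\dt)$. So reading $m$ letters shrinks the interval $[\alpha,\alpha']$ by the factor $1-\epsilon$.

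By \eqref{eq:cone}, $0\preceq p(xw\dt)\preceq\epsilon^{-1}p(x)p(w\dt)$ for $|w|=m$. Iterating along $y$ shows that, for $|y|\geq m$, all ratios $p(xyy')/p(yy')$ lie in one interval of length $\epsilon^{-1}p(x)(1-\epsilon)^{\lfloor|y|/m\rfloor-1}$. Shorter $y$ are covered by part (a).
\end{proof}

\section{Proofs for Feasible Inference}\label{app:feasible}

This section proves Theorem~\ref{thm:feasible}. Unless $P$ is shown, moments, centring, and stochastic orders refer to $Q_n$, and $f:=f_{Q_n}$. The density $dF_{Q_n}/dF_P$ tends to one uniformly. Hence $\int\varphi^2dF_{Q_n}^k$ is bounded, $f\to f_P$ in $L_2(F_P)$, and the variables $f(W_0)^2$ are uniformly integrable.

\paragraph{The $U$-statistic.} As in \citet[Sect.~S.1]{tsyawo}, apply Hoeffding's decomposition to each lag-generic tuple. In the linear term, $f(W_t)$ has weight $n^{-1}+\bigO(n^{-2})$. Two components of order $c\geq2$ are uncorrelated unless each active date of one is within $m$ of an active date of the other. Their average therefore has variance $\bigO(n^{-c})$.

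Given $W_t$, the summands of $U_{n,t}$ have a common conditional mean. Two of them are conditionally independent unless some of their other dates are within $m$ of each other, which happens for a fraction $\bigO(1/n)$ of pairs. Consequently,
\begin{equation}\label{eq:hajek}
U_n-\theta(Q_n)=\frac1n\sum_{t=1}^nf(W_t)+\bigOp(n^{-1}),\qquad\max_t\E\big[\{\hat f_t-f(W_t)\}^2\big]=\bigO(n^{-1}).
\end{equation}

\paragraph{The population regression.} Let $\sigma^2,\gamma,\Sigma$ be the blocks of the long-run covariance matrix of $(f(W_t),Z_t)$. Only lags smaller than $R$ contribute to it. Define
\[
v(b):=\|f-b^\top Z_0\|_{Q_n}^2,\qquad\beta:=(\Sigma+\lambda_n\mathrm{Id})^{-1}\gamma,\qquad v_n:=v(\beta).
\]
The vector $\beta$ minimises $v(b)+\lambda_n|b|^2$. Comparison with $b=0$ gives $|\beta|\leq C\lambda_n^{-1/2}$.

Fix $\epsilon>0$. Under $P$, some finite combination of gap products has squared distance less than $V_m(P)+\epsilon$ from $f_P$. Replace each factor by its conditional expectation given the $\Delta_j$-labels of the coordinates that it involves. By martingale convergence and \eqref{eq:column}, the inequality persists for large $j$. The combination then equals $b^\top Z_0$ for a vector $b$ supported on level $j$, which does not depend on $n$ once $J_n\geq j$.

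For this $b$, $v(b)$ converges to its value under $P$. To see this, replace $f$ by the conditional expectation of $f_P$ given $\Delta_i$. By \eqref{eq:column}, the error is uniformly small for large $i$ and $n$. After the replacement, the long-run variance is a polynomial in finitely many label probabilities, and these converge. Since $v_n\leq v(b)+\lambda_n|b|^2$, it follows that $\limsup_nv_n\leq V_m(P)$.

\paragraph{Estimation errors.} Summing \eqref{eq:column} over coordinates extends it to vectors. Since $|X_{t,j}|=1$, it gives $\E|\hat\mu_j-\mu_j|^2\leq CR/n$. Thus $\max_t|\hat Z_t-Z_t|=\bigOp(\sqrt{R/n})$.

At each lag smaller than $R$, the products $Z_tZ_{t'}^\top$ and $f(W_t)Z_{t'}$ have bounded second moments and involve at most $2R$ consecutive coordinates. The same holds for $f(W_t)f(W_{t'})$ at lags greater than $m$. Each of their averages therefore has $L_2$ error $\bigO(\sqrt{R/n})$. The averages of $f(W_t)f(W_{t'})$ at lags up to $m$ are consistent, by uniform integrability and truncation. Setting negative eigenvalues to zero does not increase the Euclidean distance to $\Sigma$. With \eqref{eq:hajek} and Cauchy--Schwarz, summation over lags gives
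\[
|\hat\gamma-\gamma|+|\hat\Sigma-\Sigma|=\bigOp(R^{3/2}n^{-1/2}),\qquad\hat\sigma^2-\sigma^2=o_p(1).
\]
By Assumption~\ref{ass:tuning},
\begin{equation}\label{eq:beta}
|\hat\beta-\beta|\leq\lambda_n^{-1}\big(|\hat\gamma-\gamma|+|\hat\Sigma-\Sigma||\beta|\big)=\bigOp(R^{3/2}n^{-1/2}\lambda_n^{-3/2})=o_p(R^{-1/2}).
\end{equation}
Hence $\hat v_n-v(\hat\beta)=o_p(1)$. Also, $|v(\hat\beta)^{1/2}-v_n^{1/2}|\leq CR^{1/2}|\hat\beta-\beta|=o_p(1)$ by \eqref{eq:column}. Therefore $\hat v_n-v_n\xrightarrow{p}0$.

\paragraph{Part (a).} At level $j$, the average of $\hat Z_t-Z_t$ over $\mathcal I$ is
\[
-j^{-1}(\hat\mu_j-\mu_j)\otimes\frac1{n'}\sum_{t\in\mathcal I}(X_{t+m+j,j}-\mu_j).
\]
The whole average is thus $\bigOp(R^2/n)$, while the average of $Z_t$ is $\bigOp(\sqrt{R/n})$. Combining these orders with \eqref{eq:hajek} and \eqref{eq:beta},
\[
\sqrt n\{\hat\theta_n-\theta(Q_n)\}=\frac1{\sqrt{n'}}\sum_{t\in\mathcal I}\{f(W_t)-\beta^\top Z_t\}+o_p(1).
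\]
The leading term has mean zero and variance $v_n+\bigO(R^2/(n\lambda_n))$. If $v_n\to0$, it vanishes in probability.

Suppose that $v_n\to v>0$. Truncate $f$ at $\lambda_n^{-1/2}$ and recentre. By uniform integrability and \eqref{eq:column}, this changes the leading term by $o(1)$ in $L_2$. Now use \citet[Thm.~2]{janson88}: a sum of $n'$ variables bounded by $A_n$, with standard deviation $s_n$ and a dependency graph of maximal degree $M_n\geq1$, is asymptotically normal if $(n'/M_n)^{1/3}M_nA_n/s_n\to0$. Here $M_n\leq2R$, $A_n\leq C\lambda_n^{-1/2}$, and $s_n^2\sim vn$. The expression is $\bigO(\{R^4/(n\lambda_n^3)\}^{1/6})=o(1)$, which proves part (a).

\paragraph{Part (b).} If $Q_n=P$, then $\beta^\top Z_0\in\mathcal C_m(P)$, so $v_n\geq V_m(P)$. Thus $\hat v_n\to V_m(P)$ in $P$-probability. Contiguity transfers this convergence to $Q_n$, and part (a) then forces $v_n\to V_m(P)$. Slutsky's theorem gives the last claim. \qed

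\section{Proofs of the Efficiency Bounds}\label{app:bounds}

The following form of the H\'ajek--Le Cam theorems is used; see \citet[Thm.~7.2]{vdv} and \citet[Thms.~3.11.2 and~3.11.5]{vdvw}. Suppose $\nu_n$ i.i.d.\ observations come from a one-parameter family that is differentiable in quadratic mean at $s=0$, with information $\mathcal J>0$. Suppose also that $n/\nu_n\to c\in(0,\infty)$ and that $\psi(s)$ has derivative $\dot\psi$ at zero. Then the alternatives $s=h/\sqrt n$ are contiguous to $s=0$, and every estimator sequence satisfies
\begin{equation}\label{eq:hlc}
\sup_{B\subset\mathbb R\text{ finite}}\liminf_{n\to\infty}\max_{h\in B}\E_{h/\sqrt n}\big[\ell\big(\sqrt n\{\tilde\psi_n-\psi(h/\sqrt n)\}\big)\big]\geq\int\ell\,d\mathcal N(0,c\dot\psi^2/\mathcal J).
\end{equation}
If the normalised error has a limit law free of $h$, that law has $\mathcal N(0,c\dot\psi^2/\mathcal J)$ as a convolution factor.

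\subsection{Proof of Theorems \ref{thm:mean} and \texorpdfstring{\ref{thm:main}}{1'}}

\paragraph{Part (a).} Write $V:=V_m(P)$ and $F:=F_P$. If $V=0$ there is nothing to prove, so let $V>0$. Let $g$ be the normalised component of $f_P$ orthogonal to $\mathcal C_m(P)$. Then $\|g\|_P=1$ and $\langle f_P,g\rangle_P=\sqrt V$.

\emph{Step 1 (a formal tangent).} Let $f_i$ be the conditional expectation of $f_P$ given $\Delta_i$ under $F$. By \eqref{eq:column}, $\langle f_i,g\rangle_P\to\sqrt V$. Fix $i\geq j$ with $\langle f_i,g\rangle_P>0$.

Let $\A$ be the set of cells of $\Delta_i$ with positive mass, and put $\pi(a):=F(a)$. Let $\mathbf 1_x$ indicate that the labels of $W_1,\ldots,W_{|x|}$ spell $x$. Define
\[
p_0(x):=\E_P[\mathbf 1_x],\qquad D_0(x):=\langle\mathbf 1_x,g\rangle_P .
\]
The first two equations in \eqref{eq:tangent} hold because constants vanish and shifts act trivially in $\mathcal H_P$. The third says that $g$ is orthogonal to the gap product formed from the centred indicators of $x$ and $y$. For any function $h$ on $\A^L$, \eqref{eq:column} gives
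\[
\Big\{\sum_xh(x)D_0(x)\Big\}^2=\langle h,g\rangle_P^2\leq(L+m)\sum_xh(x)^2p_0(x).
\]
Hence $I_L(D_0)\leq L+m$.

\emph{Step 2 (the submodel).} Fix $0<\eta<1/(4j^2)$. Put $p:=K_\eta p_0$ and $D:=K_\eta D_0$, so that $I_L(D)\leq L+m$. By Lemma~\ref{lem:noise}, Theorem~\ref{thm:deform} applies. Take $\varrho:=(1-\eta^m)^{1/m}$ and a small $\delta>0$, and obtain laws $q_s$.

Define $Q_s$ in three stages. First, draw a label sequence from $q_s$. Second, replace each label, independently with probability $\eta$, by a draw from $\pi$. Third, draw the $W_t$ independently from $F$ conditioned on the resulting cells. The last two stages act independently across dates, so $Q_s\in\mathcal P_m$.

The marginal of $Q_0$ is $F$. The law of $j$ consecutive labels under $Q_0$ is within $4j\eta<1/j$ of that under $P$ in $\ell_1$. On cell $a$,
\[
\frac{dF_{Q_s}}{dF}=1+(1-\eta)\frac{q_s(a)-\pi(a)}{\pi(a)} .
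\]
Thus $Q_s\in\mathcal B_j(P)$ for small $|s|$. Moreover, $\psi(s):=\theta(Q_s)$ has derivative $\dot\psi=(1-\eta)\sum_af_i(a)\dot q(a)$ at zero. By Theorem~\ref{thm:deform}(c),
\begin{equation}\label{eq:slope}
\dot\psi\to(1-\eta)^2\langle f_i,g\rangle_P\qquad\text{as }\delta\to0 .
\end{equation}

\emph{Step 3 (i.i.d.\ cycles).} Starting at date 1, end a cycle as soon as its last $m$ dates have all been replaced in the second stage, and then begin a new cycle. The \emph{record} of a cycle consists of its replacement pattern and its observations $W_t$.

The patterns are i.i.d.\ with a law free of $s$, and the cycle length $\tau$ satisfies $\Prob(\tau>L)\leq C\varrho^L$. Unreplaced labels in different cycles are separated by at least $m$ replaced dates. Since $q_s$ is stationary and $m$-dependent, the records are i.i.d. Let $\nu_n:=\lceil n/\E[\tau]+n^{2/3}\rceil$. The first $\nu_n$ records contain $W_1,\ldots,W_n$, except on an event whose probability is free of $s$ and tends to zero.

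The likelihood ratio of one record is $q_s(x)/p(x)$, where $x$ is its word of labels with stars at the replaced dates. By Theorem~\ref{thm:deform}(b),
\[
|s|^{-1}\big|\sqrt{q_s(x)/p(x)}-1\big|\leq C\tau e^{C|s|\tau}.
\]
For small $|s|$, this has a square-integrable envelope. Dominated convergence gives differentiability in quadratic mean, with score $\dot q(x)/p(x)$.

The unreplaced labels lie among the first $\tau-m$ dates of the cycle, and summing out letters does not increase information. Hence the information $\mathcal J$ of a record satisfies
\begin{equation}\label{eq:info}
\sqrt{\mathcal J}\leq\sqrt{\E[I_{\tau-m}(D)]}+\sqrt{\E[I_{\tau-m}(\dot q-D)]}\leq\sqrt{\E[\tau]}+C\sqrt\delta,
\end{equation}
where $C$ depends only on $\eta$ and $m$. For small $\delta$, \eqref{eq:slope} shows that $\dot q(a)\neq0$ for some letter $a$. A cycle with exactly one unreplaced label has positive probability, so $\mathcal J>0$.

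\emph{Step 4 (assembly).} As $\ell$ is bounded, any estimator may be treated as a function of the first $\nu_n$ records. Apply \eqref{eq:hlc} with $c=\E[\tau]$. By \eqref{eq:slope} and \eqref{eq:info},
\begin{equation}\label{eq:assembly}
\liminf_{\delta\to0}\frac{\E[\tau]\,\dot\psi^2}{\mathcal J}\geq(1-\eta)^4\langle f_i,g\rangle_P^2 .
\end{equation}
The map $v\mapsto\int\ell\,d\mathcal N(0,v)$ is continuous and non-decreasing. Letting $\eta\to0$ and $i\to\infty$ proves part (a).

\paragraph{Part (b).} If the limit exceeded the bound, there would be $n_j\uparrow\infty$ and $Q_{n_j}\in\mathcal B_j(P)$ along which the risk stays above the bound by a fixed amount. Put $Q_n:=P$ for all other $n$. By Theorem~\ref{thm:feasible}(a), the risk converges along a further subsequence to $\int\ell\,d\mathcal N(0,v)$ for some $v\leq V$. This is a contradiction. Part (a) gives the reverse inequality.

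Theorem~\ref{thm:mean} follows at $k=1$, on applying part (a) to estimators whose local risk is within $1/n$ of the infimum. \qed

\subsection{Proof of Theorem \ref{thm:convolution}}

Take $\A$ to be the support of $F_P$ and $\pi:=F_P$. All the laws $P^\eta=K_\eta P$ have the same marginal, and hence the same projection $f$. For $\eta\in(0,1)$,
\begin{equation}\label{eq:dual}
\sqrt{V_m(P^\eta)}=\max\Big\{\sum_af(a)D(a):\ D\text{ is a formal tangent at }P^\eta,\ I_L(D)\leq L+m\text{ for all }L\Big\}.
\end{equation}
Indeed, Step 1 above supplies a tangent with value $\sqrt{V_m(P^\eta)}$, and $D=0$ does so if the bound is zero. Conversely, any such $D$ defines a shift-invariant linear functional $D[h]:=\sum_xh(x)D(x)$ on local functions. It vanishes on constants and on gap products. If $h$ involves $L$ consecutive coordinates, Cauchy--Schwarz gives $n^2D[h]^2\leq(n+L+m)\V[\sum_{t=1}^nh\circ T^t]$. Hence $|D[h]|\leq\|h\|_{P^\eta}$, and so $|D[f]|\leq\sqrt{V_m(P^\eta)}$.

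Contamination at rate $\zeta$ maps $P^{\eta'}$ to $P^\eta$ when $1-\eta=(1-\zeta)(1-\eta')$, and it multiplies $D[f]$ by $1-\zeta$. By \eqref{eq:dual}, $\sqrt{V_m(P^\eta)}/(1-\eta)$ is non-decreasing in $\eta$. It is therefore continuous outside a countable set.

Fix a continuity point $\eta$ with $V:=V_m(P^\eta)>0$, the case $V=0$ being trivial. For $\eta'<\eta$ close to $\eta$, run Steps 1--4 from $P^{\eta'}$, using the discrete partition and contamination at rate $\zeta$, where $(1-\zeta)^2(1-\eta')=1-\eta$. The resulting submodel has $Q_0=P^\eta$, and its local alternatives are contiguous. By \eqref{eq:assembly}, the limit law of a regular estimator has a normal factor of every variance below $(1-\zeta)^4V_m(P^{\eta'})$. Letting $\eta'\uparrow\eta$ extends this to every variance $v<V$.

If $\chi$ is the characteristic function of that limit law, $\chi(t)e^{vt^2/2}$ is thus a characteristic function for all $0\leq v<V$. By L\'evy's continuity theorem, the same holds for $v=V$. \qed

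\section{Proofs of the Efficiency Comparisons}\label{app:comparisons}

\subsection{Proof of Theorem \ref{thm:when}}

Write $f:=f_P$. If $t\leq0$, then $\xi^+$ is centred and independent of $(\xi^-,W_t)$. The case $t>m$ is symmetric. Hence
\begin{equation}\label{eq:third}
\langle f,\xi^-\xi^+\rangle_P=\sum_{t=1}^m\E[\xi^-f(W_t)\xi^+].
\end{equation}

\paragraph{Part (a).} Equality $V_m(P)=\sigma^2(P)$ holds if and only if \eqref{eq:third} vanishes for all gap products. Equivalently, \eqref{eq:interpolation} is orthogonal to them in $L_2(P)$. The past and the future are independent. Among square-integrable functions of the two, the orthogonal complement of the gap products is therefore the space of additive functions.

\paragraph{Part (b).} Choose $h$ with $|h|\leq1$, $\int h\,dF_P=0$, and $\int hf\,dF_P>0$. Let the $\varepsilon_t$ be independent symmetric signs, and put $\zeta_t:=(\varepsilon_{t-m}+\varepsilon_t+\varepsilon_{t-1}\varepsilon_t)/3$. Given the signs, draw the observations independently with densities $1+\zeta_th$ relative to $F_P$. The resulting law $P'$ lies in $\mathcal P_m$ and has marginal $F_P$.

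For laws with this marginal, define $\chi(Q):=\sum_{t=1}^m\E_Q[h(W_0)f(W_t)h(W_{m+1})]$. Then $\chi(P')$ is a positive multiple of $\sum_{t=1}^m\E[\zeta_0\zeta_t\zeta_{m+1}]$. Every monomial in the signs has non-negative mean, and the term $t=1$ contains $\varepsilon_0^2\varepsilon_1^2$. So $\chi(P')>0$.

Take independent sequences with laws $P$ and $P'$. At each date, independently select the second with probability $\eta$ and the first otherwise. The resulting law $Q$ has marginal $F_P$ and lies in $\mathcal B_j(P)$ for small $\eta$. If the three dates in a term of $\chi$ do not all come from one sequence, one centred factor is independent of the other two. Hence $\chi(Q)=(1-\eta)^3\chi(P)+\eta^3\chi(P')$, which is non-zero for all small $\eta>0$. By \eqref{eq:third}, $V_m(Q)<\sigma^2(Q)$.

\paragraph{Part (c).} Let $m\geq2m_0$. If $t>m_0$, then $\xi^-$ is independent of $(W_t,\xi^+)$. If $t\leq m_0$, then $m+1-t>m_0$, so $\xi^+$ is independent of $(\xi^-,W_t)$. Thus \eqref{eq:third} vanishes.

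Now let $m_0\leq m<2m_0$. Take $W_t=(\varepsilon_{t-m_0},\varepsilon_t)$ with independent symmetric signs, and let $\varphi$ be the product of the two coordinates. Then $\sigma^2=1$. Also, $f(W_{m_0})=\varepsilon_0\varepsilon_{m_0}$ is a gap product, since $\varepsilon_0$ is a coordinate of $W_0$ and $\varepsilon_{m_0}$ is a coordinate of $W_{2m_0}$. Hence $V_m=0$. \qed

\subsection{Proof of Proposition \ref{prop:overlap}}

\paragraph{Part (a).} Embed $\mathcal H_P$ isometrically in the long-run covariance space of the shock sequence, and write $\|\cdot\|$ for its norm. Since $W_t-W_{t-1}=\varepsilon_t-\varepsilon_{t-H}$, the observations up to date $t$ determine $\varepsilon_t-\varepsilon_{t-jH}$ for all $j\geq1$. Averaging over $j$ and using the strong law recovers $\varepsilon_t$. Likewise, the observations from date $t+m$ onwards determine $\varepsilon_t$. Up to null sets, therefore,
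\[
\sigma(W_t:t\leq0)=\sigma(\varepsilon_t:t\leq0),\qquad\sigma(W_t:t>m)=\sigma(\varepsilon_t:t\geq1).
\]

Let $h^-$ and $h^+$ be bounded, centred, local functions of $(\varepsilon_t)_{t\leq0}$ and $(\varepsilon_t)_{t\geq1}$, respectively. If $h^+$ involves only $\varepsilon_1,\ldots,\varepsilon_L$, the shifts of $h^-h^+$ by multiples of $L$ are martingale differences. The column argument then gives
\[
\|h^-h^+\|^2\leq L\,\V[h^-]\,\V[h^+],
\]
whatever the range of $h^-$. The same bound holds if instead $h^-$ involves only $\varepsilon_{1-L},\ldots,\varepsilon_0$. So $h^-$ can first be replaced by an $L_2$ approximation that is bounded, centred, and local in $(W_t)_{t\leq0}$. With that choice fixed, $h^+$ can be replaced in the same way. This shows that $h^-h^+\in\mathcal C_m(P)$.

Expand $f_P(W_0)$ into Hoeffding components with respect to its $H$ shocks. Each component of order at least two is an $L_2$ limit of linear combinations of shifted products $h^-h^+$ in those shocks, so it lies in $\mathcal C_m(P)$. Since shifts act trivially, the first-order components sum to $H\,\E[f_P(W_0)\mid\varepsilon_0]$. A function of a single shock is orthogonal to every gap product. Hence $V_m(P)$ is the variance of this sum.

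\paragraph{Part (b).} The function $f_P$ is centred and even about $\E[W_0]$. Its Hermite expansion therefore has components of degrees $d\geq2$ only. Let $c_d$ be their variances. By Mehler's formula and part (a),
\[
V_m(P)=\sum_{d\geq2}c_dH^{2-d},\qquad\sigma^2(P)=\sum_{d\geq2}c_dH^{-d}\sum_{|t|<H}(H-|t|)^d .
\]
The ratio of corresponding terms is at least $H^{-2}\sum_{|t|<H}(H-|t|)^2=(2H^2+1)/(3H)$. \qed

\begin{thebibliography}{9}\small
\bibitem[Sen(1963)]{sen} Sen, P. K. (1963). On the properties of $U$-statistics when the observations are not independent. \emph{Calcutta Statistical Association Bulletin}, 12, 69--92.
\end{thebibliography}

\end{document}
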